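# Small Separators Guarantee Softmax Factorizations of Bounded-Degree Graphs, with a Sharp Threshold at Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stolman, Levy, Seshadhri and Sharma showed that the row-wise softmax of a Gram matrix can express disjoint communities in logarithmic dimension. We study how far this extends to overlapping communities. Fix $c>1$, and consider a bounded-degree graph on $n$ vertices whose $m$-vertex subgraphs have balanced separators of size $O(m/\log^c m)$. We construct a softmax factorization in dimension $O(\log n)$ whose community pairs are exactly the edges. Its loss per edge is $O(1)$ for $c>3/2$, $O(\log\log n)$ for $c=3/2$, and $O(\log^{3-2c}n)$ for $c<3/2$. For $1<c\le 3/2$, we match these bounds with infinite families of graphs of maximum degree three. The lower bounds hold in every dimension and need no noise. In the converse direction, community pairs at a constant threshold always form a graph with separators of size $O(m/\sqrt{\log m})$, and this is also tight. All results concern the model of Stolman et al., which has one vector per vertex and includes the diagonal in the normalization.

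## 1 Introduction

A graph embedding assigns a vector to each vertex, in the hope that dot products reveal which vertices belong together. Methods such as DeepWalk [PARS14] turn these dot products into probabilities with a softmax. Before asking what training will find, one would like to know what the model can express.

Stolman, Levy, Seshadhri and Sharma [SLSS22] studied this for communities. They proved that softmax factorizations can express disjoint blocks in dimension $O(\log n)$. They also showed that, at a constant threshold, community pairs are fragile under random changes of relative size about $1/\log n$ in the vector lengths.

Their construction gives one vector to each block. The communities in their real datasets overlap, however, and a vertex in two communities must stay close to both. These constraints propagate through the graph. This leads to our question: *which patterns of overlap can a softmax factorization express, even in the absence of noise?*

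### 1.1 Formal description of setting

We use the model of [SLSS22]. For $V\in\mathbb R^{d\times n}$ with columns $v_1,\dots,v_n$, the normalized softmax matrix $M=\mathrm{nsm}(V)$ is

$$M_{ij}=\frac{\exp(v_i\cdot v_j)}{\sum_{k=1}^n\exp(v_i\cdot v_k)}.$$

Let $0<\varepsilon<1$. Distinct vertices $i,j$ form a *potential community pair* if $M_{ij},M_{ji}\ge\varepsilon$. We call the graph of these pairs the *$\varepsilon$-community graph* of $V$. Its degrees are at most $1/\varepsilon$, so a constant threshold forces bounded degree.

The target is a graph $G=([n],E)$, whose edges we think of as the pairs that share a community. We also consider the training loss

$$\mathrm{loss}_G(V)=\frac1{2|E|}\sum_{ij\in E}\Big(\ln\frac1{M_{ij}}+\ln\frac1{M_{ji}}\Big).$$

When all degrees lie in $[1,\Delta]$, this is within a factor $\Delta$ of the average row cross-entropy against the one-step random walk matrix. If all edges of $G$ are potential community pairs, then $\mathrm{loss}_G(V)\le\ln(1/\varepsilon)$.

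### 1.2 Main results

We measure overlap by the exponent $c$ in a separator bound $O(m/\log^c m)$ that holds for all $m$-vertex subgraphs.

**A general construction:** If $c>3/2$, every such graph of bounded degree is exactly a community graph, at a constant threshold and in dimension $O(\log n)$. This covers bounded-degree graphs that are planar or exclude a fixed minor [AST90]. The dimension and vector lengths have the same order as in the block construction of [SLSS22].

**A matching lower bound:** The guarantee fails at $c=3/2$, in every dimension. For $1<c\le3/2$, we determine the worst-case optimal loss up to a constant factor.

**A necessary condition:** Every community graph at a constant threshold satisfies the separator bound with $c=1/2$, and some satisfy it for no larger $c$. Thus neither the sufficient exponent nor the necessary one can be improved.

Our hard instances are synthetic, and we make no empirical claims. We do not treat models with separate context vectors.

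### 1.3 Related work

The closest result is the block construction of [SLSS22]. With an entrywise link and two factor matrices, every bounded-degree graph has an exact factorization of constant rank [CMST20]. Later work treats bounded arboricity and metric models [C+23, N+25]. Those constructions need no separator assumption. Our results show that the softmax of a Gram matrix does need one.

Separators of subgraphs are studied in coarse geometry as the separation profile [BST12]. Le Coz and Gournay [LG19] derive separators of size $m/\log^c m$ from Hilbert embeddings with positive compression exponent. Our necessary condition is a short argument in the same spirit. Our main work goes in the opposite direction.

In that direction, Dvořák [Dvo16] decomposes bounded-degree graphs into small pieces under the stronger assumption of separators of size $O(m^{1-\delta})$. We borrow his idea that dense shallow minors force large separators. We also use dependent random choice [FS11], exponential distance weights as in [MPX13], and the passage from partitions of unity to Hilbert embeddings [Yu00].

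Arzhantseva and Tessera [AT15] discovered *relative expanders*, which obstruct Hilbert embeddings without containing expanders. Our lower bound needs a quantitatively optimal version of this phenomenon. We build one from a replacement product as in [ALW01] and from expander codes [SS96]. The clustering of words with small syndrome is a known tool; see [ABN23]. Adding the contributions of many scales follows the diamond graph argument [NR03].

## 2 Mathematical results and interpretation

A *balanced separator* of an $m$-vertex graph is a vertex set whose removal leaves components of size at most $2m/3$.

**Definition 2.1.** A graph is *$(A,c)$-separable* if every subgraph with $m\ge2$ vertices has a balanced separator of size at most $Am/(\ln m)^c$.

For an $m$-vertex graph $H$, let $h(H)=\min_{0<|S|\le m/2}|\partial S|/|S|$, where $\partial S$ is the edge boundary. We use three standard facts.

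* **Cheeger's inequality** [Moh89]. If $H$ has maximum degree at most $\Delta$ and its Laplacian has second eigenvalue $\lambda_2$, then $h(H)^2\le2\Delta\lambda_2$.
* **Peeling.** Suppose every subgraph of $H$ with more than $2m/3$ vertices has $h\le h_*$. Repeatedly split off a minimizing set until at most $2m/3$ vertices remain. This cuts at most $h_*m$ edges. Taking one end of each gives a balanced separator.
* **Expanders** [MSS18]. There are absolute constants $\lambda,h_0>0$ with the following property. For every even $a$, there are perfect matchings $\pi_1,\pi_2,\pi_3$ of $[a]$ such that $\sum_b\mathbb E(f-f\circ\pi_b)^2\ge\lambda\operatorname{Var}f$ for all real $f$. Their union is a graph $X_a$ of maximum degree at most three with $h(X_a)\ge h_0$.

The next lemma contains all that our lower bounds use about the softmax.

**Lemma 2.2.** *Let $z_i=\ln(1/M_{ii})\ge0$. For all $i,j$,*
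$$\ln(1/M_{ij})+\ln(1/M_{ji})=z_i+z_j+\|v_i-v_j\|^2.\tag{1}$$
*For every nonempty vertex set $S$, whose vectors have mean $\bar v_S$,*
$$\ln|S|\le\mathbb E_{i\in S}\big[z_i+\|v_i-\bar v_S\|^2\big].\tag{2}$$

*Proof.* We have $\ln(1/M_{ij})=z_i+\|v_i\|^2-v_i\cdot v_j$, which gives (1). Since $\sum_{j\in S}M_{ij}\le1$, Jensen's inequality gives $\mathbb E_{j\in S}\ln(1/M_{ij})\ge\ln|S|$. Now average (1) over independent uniform $i,j\in S$. ∎

**Separators are necessary:** A large set of vectors must spread out, while community pairs stay close. This forces sparse cuts.

**Theorem 2.3.** *Every $\varepsilon$-community graph is $(A,1/2)$-separable, with $A=O(\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)})$.*

*Proof.* Put $L=\ln(1/\varepsilon)$. By peeling, it suffices to show that every subgraph $H$ with $m\ge2$ vertices has $h(H)\le2\varepsilon^{-1}\sqrt{L/\ln m}$. This is immediate if $H$ has an isolated vertex. It also holds if $\ln m<4L$, because degrees are at most $1/\varepsilon$.

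Otherwise, (1) bounds every $z_i$ and every squared edge length in $H$ by $2L$. By (2), the vectors of $H$ have variance at least $(\ln m)/2$. There are at most $m/(2\varepsilon)$ edges, so $\lambda_2\le2L/(\varepsilon\ln m)$. Apply Cheeger's inequality. ∎

Proposition 3.2 shows that the exponent $1/2$ is optimal.

**Smaller separators are sufficient:** For $n\ge16$, define

$$\Lambda_c(n)=\begin{cases}(\ln n)^{3-2c},&1<c<3/2,\\ \ln\ln n,&c=3/2,\\ 1,&c>3/2.\end{cases}$$

**Theorem 2.4.** *Fix $c>1$, $A$ and $\Delta$. Let $G$ be an $(A,c)$-separable graph with $n\ge16$ vertices and maximum degree at most $\Delta$. Then $G$ is the $\varepsilon$-community graph of some $V\in\mathbb R^{d\times n}$, with*
$$d=O(\ln n),\qquad \ln(1/\varepsilon)=O(\Lambda_c(n)).$$
*The columns have a common length $O(\sqrt{\ln n})$, and $M_{ij}\le\varepsilon/e$ for distinct nonadjacent $i,j$.*

These embeddings tolerate some noise. Rescale each $v_i$ by $e^{X_i}$, where every $|X_i|$ is at most a small constant times $1/\ln n$. Each dot product then changes by at most $1/5$, so the community graph at threshold $\varepsilon/\sqrt e$ is still $G$. For constant $\varepsilon$, this is the same order of noise at which the instability result of [SLSS22] takes effect.

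**The construction is optimal:** Neither additional dimensions nor unequal vector lengths improve the worst case.

**Theorem 2.5.** *Fix $1<c\le3/2$. There is a constant $A$ such that, for infinitely many $n$, some $(A,c)$-separable graph $G$ with $n$ vertices and maximum degree three satisfies*
$$\mathrm{loss}_G(V)=\Omega(\Lambda_c(n))\quad\text{for every }d\text{ and every }V\in\mathbb R^{d\times n}.$$
*In particular, if all edges of $G$ are potential community pairs, then $\ln(1/\varepsilon)=\Omega(\Lambda_c(n))$.*

### 2.1 Proof ideas

By (2), sets of $e^t$ vertices should spread to squared distance about $t$. We show that a separable graph can be softly partitioned into pieces of size $e^t$. The membership weights decay by a factor $e^t$ over graph distance about $t^c$, so they change at rate $t^{1-c}$. Scale $t$ therefore adds $t\cdot t^{2-2c}$ to each squared edge length. Summing over $t=1,2,4,\dots$ up to $\ln n$ gives $\Lambda_c(n)$.

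For the lower bound, an ordinary expander on $e^t$ vertices is not enough. To meet the separator bound, its edges must be subdivided about $t^c$ times, and it then embeds cheaply. We use a graph that expands along the orbits of a large group, yet has cuts of sparsity about $1/t$ in all its large subgraphs. Slowing its moves by only $t^{c-1}$ meets the separator bound and leaves a loss of $t/t^{2c-2}$. We run one such graph for each scale along a common path. The losses add, which gives $\ln\ln n$ at the critical exponent.

## 3 Proof of the upper bound

We first reduce the problem to one about distances.

**Lemma 3.1.** *Let $G$ have $n\ge2$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. Suppose a map $F$ into Euclidean space and a number $\Lambda\ge1$ satisfy*
$$\|F(x)-F(y)\|^2\le\Lambda\ \text{ for all edges }xy,\qquad\sum_ye^{-\|F(x)-F(y)\|^2}\le e^\Lambda\ \text{ for all }x.$$
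*Put $\varepsilon=e^{-(6\Delta-1)\Lambda}$. There is $V$ of dimension $O(\Delta^2\ln n)$ with $M_{xy}\ge\varepsilon$ on edges and $M_{xy}\le\varepsilon/e$ on distinct nonadjacent pairs. Its columns have common squared length $O(\Delta\max_x\|F(x)\|^2+\Delta^2\Lambda)$.*

*Proof.* Let $w_x$ be the edge-incidence vector of $x$, padded with private coordinates so that it has exactly $\Delta$ ones. Put $Q=6\Delta\Lambda$. The points $F(x)\oplus\sqrt{3\Lambda}\,w_x$ have squared distance at most $Q-5\Lambda$ on edges, and at least $Q$ on distinct nonadjacent pairs.

Let $\gamma=1/(6\Delta)$. Apply the Johnson–Lindenstrauss lemma [JL84] to these points and the origin. It gives a linear map into dimension $O(\gamma^{-2}\ln n)$ that multiplies their squared distances by factors in $[1,1+\gamma]$. Let $R$ be the largest resulting norm. Lift the points to a sphere by
$$p\mapsto\Big(p,\ \sqrt{R^2(1+1/\gamma)-\|p\|^2}\Big).$$
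The last coordinate is $\sqrt\gamma$-Lipschitz on the ball of radius $R$. So squared distances again change by factors in $[1,1+\gamma]$.

Call the final squared distances $D_{xy}$. They dominate those of $F$ and are at least $Q$ on distinct nonadjacent pairs. On edges, they are at most $(1+3\gamma)(Q-5\Lambda)\le Q-2\Lambda$. Scale the points by $\sqrt2$ to get $V$. The lengths are equal, so
$$M_{xy}=e^{-D_{xy}}\Big/\sum_u e^{-D_{xu}}.$$
The denominator lies in $[1,e^\Lambda]$, and both bounds follow. ∎

This already shows that Theorem 2.3 is tight.

**Proposition 3.2.** *For an absolute constant $\varepsilon>0$, there are arbitrarily large $\varepsilon$-community graphs whose balanced separators all have size $\Omega(n/\sqrt{\ln n})$.*

*Proof.* Replace each edge of $X_a$ by a path of length $\ell=\lceil\sqrt{\ln a}\rceil$, so that $n=\Theta(a\ell)$. Map the $i$th vertex of the path from $u$ to $u'$ to $\sqrt2((\ell-i)e_u+ie_{u'})$. Edges have squared length $4$.

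Fix a point on this path. The paths that meet this path map to distinct points of a copy of $\sqrt2\,\mathbb Z^6$. They contribute $O(1)$ to the sum in Lemma 3.1. All other points are at squared distance at least $2\ell^2$, and contribute at most $n/a^2=O(1)$. Thus the lemma applies with constant $\Lambda$.

A set of $\zeta a$ vertices meets at most $3\zeta a$ paths. Delete the corresponding edges from $X_a$. By expansion, the components of size at most $a/2$ contain $O(\zeta a)$ vertices in total. For small constant $\zeta$, one component therefore keeps all but $O(\zeta a)$ edges. Its paths cover more than $2n/3$ vertices. Hence balanced separators have size $\Omega(a)$. ∎

For the rest of this section, constants may depend on $c,A,\Delta$. The main combinatorial step shows that, after a few deletions, balls of large radius are small.

**Lemma 3.3.** *There is $\beta>0$ such that the following holds for all sufficiently large real $m$, with $\ell=\lceil\beta(\ln m)^c\rceil$. Every $(A,c)$-separable graph $H$ with at most $m$ vertices has a set $Z$ of at most $m^{0.99}$ vertices such that all radius-$\ell$ balls in $H-Z$ have at most $m^{0.99}$ vertices.*

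*Proof.* Choose a maximal family $\mathcal P$ of paths of length between $1$ and $2\ell$, subject to two conditions. No two paths have the same pair of ends, and each vertex lies on at most $m$ paths. Let $Z$ consist of the vertices on more than $m-1$ paths.

Suppose $|\mathcal P|\le m^{1.97}$. Then $|Z|\le(2\ell+1)m^{1.97}/(m-1)\le m^{0.99}$. By maximality, any two vertices of a radius-$\ell$ ball $B$ in $H-Z$ are the ends of a path in $\mathcal P$. Thus $\binom{|B|}2\le m^{1.97}$, and the lemma follows. We now rule out $|\mathcal P|>m^{1.97}$ in three steps.

*Removing crossings.* Mark each vertex independently with probability $m^{-2/3}$. Call a path marked if both its ends are marked. Keep a marked path if every marked path that meets it shares an end with it.

A path meets at most $(2\ell+1)m$ others. Given that it is marked, it is therefore discarded with probability at most $(2\ell+1)m^{-1/3}\le1/2$. The probability of marking more than $N=\lceil2m^{1/3}\rceil$ vertices is $e^{-\Omega(m^{1/3})}$, and $|\mathcal P|\le m^2$. So some outcome marks at most $N$ vertices and keeps at least $m^{2/3-0.03}/4$ paths.

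View the kept paths as the edges of a graph $D$ on the marked vertices, padded to $N$ vertices. Its average degree is $\mu N$, with $\mu\ge m^{-0.03}/10$. Disjoint edges of $D$ correspond to disjoint paths.

*Finding an expander.* Let $U$ be the common neighborhood of two independent uniform vertices of $D$, and put $b=\mu\sqrt N$. By convexity, $\mathbb E|U|\ge b^2$. The expected number of pairs in $U$ with fewer than $b$ common neighbors is at most $\binom N2(b/N)^2\le b^2/2$. Delete one vertex from each such pair. For some outcome, this leaves at least $b^2/2$ vertices, any two of which have at least $b$ common neighbors.

Choose an even $a\in[m^{0.1},2m^{0.1}]$, and note that $a=o(b)$. Place the vertices of $X_a$ in the set just found, and call them branch vertices. Greedily give each edge of $X_a$ an unused common neighbor of its ends. This embeds the one-subdivision of $X_a$ in $D$.

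Let $K\subseteq H$ be the union of the corresponding paths. It has at most $3a(2\ell+1)\le9a\ell$ vertices. The paths through any one vertex correspond to pairwise incident edges of a triangle-free graph of maximum degree three. So there are at most three of them.

*Separating it.* While some component of $K$ contains more than $a/2$ branch vertices, delete a smallest balanced separator of that component. The components so treated have at least $a/2$ vertices, and they shrink by a factor $2/3$ each time. The set $S$ of deleted vertices therefore satisfies
$$|S|\le27Aa\ell/(\ln(a/2))^c.$$
Remove from $X_a$ the edges whose paths meet $S$; there are at most $3|S|$. Every remaining component has at most $a/2$ vertices, so $3|S|\ge h_0a/2$. Hence $\ell\ge h_0(\ln(a/2))^c/(162A)$. This is false for small $\beta$ and large $m$. ∎

An *$(s,\eta)$-cover* of a graph is a finite family of nonnegative functions $\varphi_i$ on its vertices, each with support of size at most $s$, such that
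$$\sum_i\varphi_i(x)^2=1\ \text{ for all }x,\qquad\sum_i(\varphi_i(x)-\varphi_i(y))^2\le\eta\ \text{ for all edges }xy.$$
We call $\eta$ its cost.

Covers compose. Suppose the subgraph induced on the support of each $\varphi_i$ has an $(s',\eta')$-cover $(\psi_{ij})_j$. Then the products $\varphi_i\psi_{ij}$ form an $(s',\eta+\eta')$-cover. This follows from $\sum_i\varphi_i(x)\varphi_i(y)\le1$ and the identity
$$\|pu-qu'\|^2=(p-q)^2+pq\|u-u'\|^2$$
for scalars $p,q$ and unit vectors $u,u'$.

**Lemma 3.4.** *Let $1<c\le2$. For every $t\ge1$, an $(A,c)$-separable graph $G$ of maximum degree at most $\Delta$ has an $(e^t,O(t^{2-2c}))$-cover.*

*Proof.* For bounded $t$, use the indicators of single vertices. Now let $t$ be large. We first show that every subgraph $H$ with at most $m=e^t$ vertices has an $(e^{0.995t},O(t^{2-2c}))$-cover. Take $Z$ and $\ell$ from Lemma 3.3.

Put $r=0.005t/\ln(\Delta+1)$ and $\vartheta(x)=\frac\pi2\min\{1,\mathrm{dist}_H(x,Z)/r\}$. The functions $\cos\vartheta$ and $\sin\vartheta$ form a cover of cost $O(t^{-2})$. The first has support of size at most $|Z|(\Delta+1)^r\le m^{0.995}$. The second is supported on $H-Z$. By composition, it remains to cover $H-Z$.

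For vertices $u,x$ of $H-Z$, define
$$f_u(x)=\max\{0,\ m^{-\mathrm{dist}_{H-Z}(x,u)/\ell}-1/m\},\qquad f(x)=(f_u(x))_u.$$
Each $f_u$ has support of size at most $m^{0.99}$. Along an edge, $f_u+1/m$ changes by a factor of at most $q=e^{t/\ell}=1+O(t^{1-c})$. Also $\|f(x)\|\ge1-1/m\ge m^{-1/2}$. Hence, on an edge $xy$,
$$\|f(x)-f(y)\|\le(q-1)\big(\|f(x)\|+m^{-1/2}\big)\le2(q-1)\|f(x)\|.$$
The unit vectors $f(x)/\|f(x)\|$ thus change by at most $4(q-1)$ along edges. Their coordinates give the required cover of $H-Z$.

Finally, let $t_i=t/0.995^i$. Start with the one-function cover of $G$, at an index $i$ for which $G$ has at most $e^{t_i}$ vertices. Compose down to $i=0$. The total cost is $O(\sum_{i\ge1}t_i^{2-2c})=O(t^{2-2c})$. ∎

*Proof of Theorem 2.4.* After changing $A$, we may assume $c\le2$. For each $t\in\{1,2,4,\dots\}$ with $t\le\ln n$, take the cover of Lemma 3.4 and put $\xi_t(x)=(\varphi_i(x))_i$. By Cauchy–Schwarz,
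$$\sum_y\big(\xi_t(x)\cdot\xi_t(y)\big)^2\le\sum_y\ \sum_{i:\,\varphi_i(y)>0}\varphi_i(x)^2\le e^t.$$
So at most $4e^t$ vertices $y$ satisfy $\|\xi_t(x)-\xi_t(y)\|^2<1$.

Set $F=\bigoplus_t\sqrt{3t}\,\xi_t$. Then $\|F(x)\|^2\le6\ln n$, and squared edge lengths are $O(\sum_tt^{3-2c})=O(\Lambda_c(n))$. For every power of two $t\ge1$, at most $4e^t$ vertices $y$ have $\|F(x)-F(y)\|^2<3t$. (For $t>\ln n$ this is trivial.) Therefore
$$\sum_ye^{-\|F(x)-F(y)\|^2}\le4e+\sum_{t=1,2,4,\dots}4e^{2t}e^{-3t}<e^3.$$
Apply Lemma 3.1 with $\Lambda=O(\Lambda_c(n))$. ∎

## 4 Proof of the lower bound

Fix $1<c\le3/2$ and put $\theta=1/(c-1)\ge2$. Constants in this section depend only on $c$. We write $|s|$ for the Hamming weight of a binary vector $s$.

### 4.1 The construction

**Lemma 4.1.** *There are absolute constants $\alpha,D_0>0$ with the following property. For every $k\ge1$, there are vectors $g_a=(s_a,r_a)\in\Gamma=\mathbb F_2^k\times\mathbb F_2^k$, indexed by $a\in[16k]$, such that:*

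1. *$|s_a|\le D_0$ for all $a$, and $|\sum_{a\in S}s_a|\ge|S|$ whenever $|S|\le\alpha k$.*
2. *Every character of $\Gamma$ that is nontrivial on $W=\{0\}\times\mathbb F_2^k$ equals $-1$ on $g_a$ for at least $4k$ indices $a$.*

*Proof.* We use standard bipartite expanders [SS96]. For suitable constants $\alpha$ and $D_0\ge2$, and all $k\ge1/\alpha$, there is a bipartite graph with $16k$ left vertices of degree $D_0$ and $k$ right vertices, in which every left set $S$ of size at most $\alpha k$ has at least $\frac34D_0|S|$ neighbors. Such a set has at least $D_0|S|/2$ unique neighbors. Let $s_a$ be the indicator of the neighborhood of $a$. For $k<1/\alpha$, take $s_a=0$.

Choose the $r_a$ independently and uniformly. A character nontrivial on $W$ takes independent uniform signs on the $g_a$. By Hoeffding's inequality, it violates part 2 with probability at most $e^{-2k}$. There are at most $4^k<e^{2k}$ characters. ∎

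Let $B=\Gamma\times[16k]$. Using the expander matchings of $[16k]$, define four involutions of $B$:
$$\sigma_0(g,a)=(g+g_a,a),\qquad\sigma_b(g,a)=(g,\pi_b(a))\quad(b=1,2,3).$$
Translations by $W$ commute with all four.

**Lemma 4.2.** *If $f:B\to\mathbb R$ has mean zero on every $W$-orbit, then $\mathbb Ef^2=O\big(\sum_{b=0}^3\mathbb E(f-f\circ\sigma_b)^2\big)$.*

*Proof.* Expand $f$ in the characters of $\Gamma$. Only characters nontrivial on $W$ occur, and both sides split by Parseval's identity. So assume $f(g,a)=\chi(g)\phi(a)$, and let $T=\{a:\chi(g_a)=-1\}$.

The term $b=0$ equals $4\mathbb E[1_T\phi^2]$. The other terms sum to at least $\lambda\operatorname{Var}\phi$. Since $T$ has density at least $1/4$,
$$\tfrac14(\mathbb E\phi)^2\le2\mathbb E[1_T\phi^2]+2\operatorname{Var}\phi.$$
The claim follows from $\mathbb Ef^2=(\mathbb E\phi)^2+\operatorname{Var}\phi$. ∎

For $j=1,\dots,J$, let $\Gamma_j,W_j,B_j$ be these objects for $k_j=\lceil2^{\theta j}\rceil$. The vertices of $G$ are the pairs $(p,\omega)$, where
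$$p\in\{1,\dots,2^{J+3}\},\qquad\omega\in B_1\times\dots\times B_J.$$
Call $p$ the *position*. A position $p=2^j(2i+1)$ with $1\le j\le J$ is a *$j$-gate* of *type* $i\bmod4$. For such $p$, let $\sigma^p$ apply $\sigma_{i\bmod4}$ to the coordinate $\omega_j$. There are two kinds of edges.

* *Path edges* join $(p,\omega)$ to $(p+1,\omega)$.
* *Gate edges* join $(p,\omega)$ to $(p,\sigma^p\omega)$ when $p$ is a gate. Loops are omitted.

All degrees lie between one and three, and the number of vertices satisfies $\ln n=\Theta(2^{\theta J})$.

### 4.2 The graph has small separators

We need one more standard inequality. Let $H$ have $m$ vertices and maximum degree at most three. Let $\Phi$ map its vertices into $\ell_1$ and change by at most $L$ along each edge. For independent uniform vertices $x,y$,
$$h(H)\cdot\mathbb E\|\Phi(x)-\Phi(y)\|_1\le3L.\tag{3}$$
Indeed, for the indicator of a set $S$, the left side is at most $2|\partial S|/m$. Integrating over the level sets of each coordinate gives (3).

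**Lemma 4.3.** *Let $w\ge2$ be an integer. If a subgraph $H$ of $G$ lies within $w$ consecutive positions and has $h(H)\ge1/w$, then it has at most $\exp(O(w^{1/c}))$ vertices.*

*Proof.* Note that $H$ is connected. We bound the entropy of a uniform vertex, one coordinate at a time. In all expectations, $x,y$ are independent uniform vertices of $H$.

Fix $j$ with $2^j<w$, and write $k=k_j$ and $u=w/2^j>1$. Let $X(x)\in\Gamma_j$ be the group part of the coordinate $\omega_j$ of $x$. Let $s(x)\in\{0,1\}^k$ be the first half of $X(x)$. Let $\rho(x,y)$ be the least number of generators $g_a$ that sum to $X(x)+X(y)$. This is a finite pseudometric on $H$. By Lemma 4.1,
$$\rho(x,y)\le\alpha k\quad\Longrightarrow\quad\rho(x,y)\le\|s(x)-s(y)\|_1.\tag{4}$$

Between uses of two different generators of $\Gamma_j$, a walk must visit a $j$-gate of nonzero type. Distinct $j$-gates are at least $2^{j+1}$ positions apart, and repeated uses of one generator cancel in pairs. Hence
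$$\mathrm{dist}_G(x,y)\ge2^{j+1}(\rho(x,y)-1).\tag{5}$$

*Step 1: $s$ is concentrated.* At a $j$-gate $p$, let $\Phi(p,\omega)\in\mathbb R^k$ be the average of $s(p,\omega)$ and $s(p,\sigma^p\omega)$. For each $\omega$, interpolate linearly between consecutive $j$-gates. Keep $\Phi$ constant before the first and after the last.

This map does not change along any gate edge. It changes by at most $D_02^{-j}$ along path edges, and $\|\Phi-s\|_1\le D_0/2$ everywhere. By (3),
$$\mathbb E\|s(x)-s(y)\|_1=O(u).\tag{6}$$

*Step 2: $\rho$ is concentrated.* Put $R=\min\{\rho(x,y),k\}$. We claim that $\mathbb ER=O(u)$. This is trivial if $\alpha k<2$, so assume otherwise.

By (6), some vertex $x_0$ has $\mathbb E_y\|s(x_0)-s(y)\|_1=O(u)$. Let $Y$ be the set of vertices $y$ of $H$ with $\|s(x_0)-s(y)\|_1\le\alpha k/4$. Markov's inequality gives $\Pr[y\notin Y]=O(u/k)$.

By (4), two vertices of $Y$ have either $\rho\le\alpha k/2$ or $\rho>\alpha k$. So $\rho\le\alpha k$ is an equivalence relation on $Y$. By (5), distinct classes are at graph distance at least $2r$, where $r=2^{j-1}\alpha k$.

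Define a map into $\ell_1$ with one coordinate $\max\{0,r-\mathrm{dist}_G(\cdot,C)\}$ for each class $C$. At most one coordinate is positive at any vertex, so the map changes by at most $2$ along edges. It puts distinct classes at distance $2r$. By (3), the probability that $x,y$ lie in distinct classes is at most $3w/r=O(u/k)$.

Thus $\Pr[\rho(x,y)>\alpha k]=O(u/k)$. Together with (4) and (6), this proves the claim.

*Step 3: entropy.* Write $\operatorname{Ent}$ for Shannon entropy. Given $R=i$, the sum $X(x)+X(y)$ takes at most $\binom{16k}i$ values. For $i=k$, this holds because $|\Gamma_j|=4^k\le\binom{16k}k$.

Put $\gamma=1/(2\theta+2)$. We have $\ln\binom{16k}i\le i\ln(16ek/i)=O(i^{1-\gamma}k^\gamma)$. By independence and Jensen's inequality,
$$\operatorname{Ent}(X(x))\le\operatorname{Ent}(X(x)+X(y))\le\ln(k+1)+O(u^{1-\gamma}k^\gamma).$$
Here $u^{1-\gamma}k^\gamma=O(w^{1-\gamma}2^{-j/2})$. Trivially, we also have $\operatorname{Ent}(X(x))\le k\ln4=O(2^{\theta j})$.

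Use the trivial bound when $2^j\le w^{1/(\theta+1)}$, and the other bound otherwise. The two geometric sums are both $O(w^{\theta/(\theta+1)})=O(w^{1/c})$. Over all $j$ with $2^j<w$, the terms $\ln(k_j+1)$ and the $[16k_j]$-parts of the coordinates contribute $O(\ln^2w)$. The position contributes at most $\ln w$.

Finally, $w$ consecutive positions contain at most one $j$-gate with $2^j\ge w$, counting all such $j$ together. Since $H$ is connected, these remaining coordinates jointly take at most two values. The total entropy is $O(w^{1/c})$. ∎

**Corollary 4.4.** *The graph $G$ is $(A,c)$-separable, with $A$ independent of $J$.*

*Proof.* Let $H$ be a subgraph with $m$ vertices. We may assume that $m$ is large. Put $w=\lfloor\zeta(\ln m)^c\rfloor$, with the constant $\zeta$ so small that the bound of Lemma 4.3 is at most $2m/3$.

For some residue class modulo $w$, at most $m/w$ path edges of $H$ start at a position in that class. Delete these edges. Every connected subgraph now lies within $w$ consecutive positions. By Lemma 4.3, every remaining subgraph with more than $2m/3$ vertices has $h<1/w$. Peeling cuts at most $m/w$ further edges. So $H$ has a balanced separator of size at most $2m/w$. ∎

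### 4.3 Every factorization has large loss

For a vector-valued function $f$ on the vertices of $G$, write
$$\|f\|_G^2=\frac1n\sum_x\|f(x)\|^2,\qquad\mathcal E(f)=\frac1n\sum_{xy\in E}\|f(x)-f(y)\|^2.$$
Each group $W_j$ acts on $G$ by automorphisms. Let $P_j$ be the operator that averages over its orbits.

**Lemma 4.5.** *For every $f$, we have $\sum_{j=1}^J4^{-j}\|f-P_jf\|_G^2=O(\mathcal E(f))$.*

*Proof.* We first show that
$$P_jf=0\quad\Longrightarrow\quad\|f\|_G^2=O(4^j\mathcal E(f)).\tag{7}$$
Split the positions into consecutive intervals of length $L=2^{j+3}$. Each contains one $j$-gate of each type. Fix an interval $I$, and let $E_I$ be the sum of $\|f(x)-f(y)\|^2$ over the edges within it. Write $f_p=f(p,\cdot)$, with the unnormalized Euclidean norm.

By Cauchy–Schwarz, $\|f_p-f_q\|^2\le LE_I$ for $p,q\in I$. If $q\in I$ is a $j$-gate, then
$$\|f_p-f_p\circ\sigma^q\|\le2\|f_p-f_q\|+\|f_q-f_q\circ\sigma^q\|=O(\sqrt{LE_I}).$$
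Lemma 4.2, applied in the coordinate $\omega_j$, gives $\|f_p\|^2=O(LE_I)$. Summing over $p\in I$ and over all intervals proves (7).

The $P_j$ are orthogonal projections. They commute with each other and with the Laplacian of $G$. Hence the projections $\Pi_j=(\mathrm{Id}-P_j)P_{j-1}\cdots P_1$ are mutually orthogonal, and $\sum_j\mathcal E(\Pi_jf)\le\mathcal E(f)$ for every $f$. Moreover,
$$\|f-P_jf\|_G^2\le\|f-P_j\cdots P_1f\|_G^2=\sum_{i\le j}\|\Pi_if\|_G^2.$$
Since $P_i\Pi_i=0$, we can apply (7) to each $\Pi_if$. This gives
$$\sum_j4^{-j}\|f-P_jf\|_G^2\le\frac43\sum_i4^{-i}\|\Pi_if\|_G^2=O(\mathcal E(f)).\qquad∎$$

*Proof of Theorem 2.5.* Corollary 4.4 gives separability. Take any $V$, view its columns as a function $v$ on $G$, and let $\bar z$ be the mean of the $z_x$. Every $W_j$-orbit has $2^{k_j}$ vertices. Averaging (2) over these orbits gives
$$k_j\ln2\le\bar z+\|v-P_jv\|_G^2.$$
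Multiply by $4^{-j}$ and sum over $j$. By Lemma 4.5, $\sum_j4^{-j}k_j=O(\bar z+\mathcal E(v))$.

All degrees lie between one and three, so (1) gives $\mathrm{loss}_G(V)\ge(\bar z+\mathcal E(v))/3$. Therefore
$$\mathrm{loss}_G(V)=\Omega\Big(\sum_{j=1}^J2^{(\theta-2)j}\Big).$$
Recall that $\ln n=\Theta(2^{\theta J})$. If $c=3/2$, then $\theta=2$ and the sum is $J=\Theta(\ln\ln n)$. If $c<3/2$, the sum is $\Theta((\ln n)^{1-2/\theta})=\Theta((\ln n)^{3-2c})$. ∎
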